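# When is a choice revision both internal and external?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang constructed two kinds of choice revision on belief bases. Internal revision contracts and then partially expands, and external revision proceeds in the opposite order. We determine which operators on a consistent base are of both kinds. Neither construction involves a preference relation, but their agreement forces one. With arbitrary inputs, an internal choice revision is also external exactly when the beliefs it retains are selected from a well-ordered list of remainders, which we call a ranking. With finite inputs, a choice contraction can be completed to such an operator exactly when it is governed by a linear order of worlds; on an infinite base it need not be maxichoice. For finite inputs, operators of both kinds exist on every consistent base. For arbitrary inputs, they exist on exactly those consistent bases on which choice contraction always succeeds. Over classical logic these bases form a complete $\mathbf\Sigma^1_1$-inductive set, and no countable ordinal bounds the length of the rankings they require.

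## 1 Introduction

In choice revision an agent receives a set of sentences and must accept at least one of them. She has two decisions to make: which old beliefs to keep, and which new sentences to accept. Zhang (2018) gave a construction on belief bases for each order of these decisions. In *internal* choice revision the agent first makes room for some part of the input, and then chooses a part that fits. In *external* choice revision she first chooses a part of the input, and then makes room for it. Zhang's Examples 1 and 2 show that neither class of operators includes the other.

We ask what the two classes have in common. How must an agent behave if her outcomes do not reveal which decision she made first? We call such operators *two-sided*.

On a consistent base, the question is trivial for single sentences, since every internal revision by single sentences is also external. It is equally trivial for making up one's mind, where the inputs have the form $\{\varphi,\neg\varphi\}$. As soon as all two-element inputs are allowed, however, a two-sided operator must follow a linear order. For consistent bases in a countable propositional language we prove the following.

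- With arbitrary inputs, an internal choice revision is two-sided iff it follows a well-ordered list of remainders. Two postulates express the same condition (Theorem 1).
- With finite inputs, the contractions underlying two-sided operators are the choice contractions that keep what is true in a single closest world (Theorem 2).
- A two-sided operator for arbitrary inputs exists on a base iff choice contraction always succeeds on it (Theorem 3). Over classical logic this property of bases is complete $\mathbf\Sigma^1_1$-inductive, and so is neither analytic nor coanalytic (Theorem 4).

The distinction between internal and external revision is due to Hansson (1993), who characterized and compared the two operations when the whole input is accepted. Choice contraction comes from Fuhrmann and Hansson (1994). For later work on non-prioritized multiple revision, see Resina (2021). Grimaldi, Riera and Rodriguez (2026) study partial expansion and point out an incompatibility among its original postulates. Our proofs use only the definitions by selection functions, so they do not depend on those postulates.

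The closest precedents for our conclusions concern logically closed sets. There a partial meet contraction is an orderly maxichoice contraction iff it satisfies the decomposition condition (Alchourrón and Makinson, 1982; Alchourrón, Gärdenfors and Makinson, 1985, Section 6). Zhang (2019) uses a reciprocity postulate to characterize, in a finite language, choice revisions that select directly from an ordered family of belief sets. In these works the ordering, or a postulate expressing it, is assumed. We derive it from the agreement of two constructions that assume neither. Moreover, on infinite bases decomposition no longer implies maxichoice (Example 2), and it takes infinite inputs to restore that property.

Section 2 recalls the constructions, and Section 3 develops tools for comparing them. Section 4 contains the representation theorems. Section 5 treats existence, and Section 6 concludes. The theorems are proved in the appendix.

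## 2 Preliminaries

The language $\mathcal L$ is generated from variables $p_0,p_1,\dots$ by the truth-functional connectives. We fix an enumeration of its sentences. The consequence operation $\mathrm{Cn}$ is supraclassical and compact and has the deduction property. In the examples and in Theorem 4 it is classical consequence. A *base* is any subset of $\mathcal L$.

A *world* is a maximal consistent set, and $W$ is the set of worlds. We put
$$[X]=\{w\in W:X\subseteq w\},\qquad [\varphi]=[\{\varphi\}],\qquad U_A=\bigcup_{\varphi\in A}[\varphi].$$
In its usual topology $W$ is compact and metrizable. Its clopen sets are the sets $[\varphi]$, its closed sets are the sets $[X]$, and its open sets are the sets $U_A$.

**Definition 1** (Hansson, 1993; Fuhrmann and Hansson, 1994; Zhang, 2018).

1. The *package remainder set* $K\perp B$ consists of the maximal subsets of $K$ that imply no member of $B$.
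2. The *choice remainder set* $K\angle B$ consists of the maximal subsets of $K$ that do not imply all members of $B$.
3. The *partial sum set* $K\bowtie A$ consists of the sets $X$ with $K\subseteq X\subseteq K\cup A$ and $X\cap A\ne\emptyset$.

A *selection function* $\gamma$ assigns to $(K,\mathbb Y)$ a non-empty subset of $\mathbb Y$, or $\{K\}$ if $\mathbb Y=\emptyset$. It determines a package contraction, a choice contraction and a partial expansion:
$$K\div_pB=\bigcap\gamma(K,K\perp B),\quad K\div_cB=\bigcap\gamma(K,K\angle B),\quad K\dotplus A=\bigcup\gamma(K,K\bowtie A).$$

A partial expansion is *consistency-preserving* if $K\dotplus A$ is consistent whenever some member of $K\bowtie A$ is. Note that $K\in K\bowtie A$ iff $A$ meets $K$. If $A$ does not meet $K$, then $K$ and $K\bowtie A$ determine $A$. We may therefore define a partial expansion by adding nothing when $A$ is empty or meets $K$, and adding any prescribed member of $A$ otherwise.

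For non-empty $A$, the *negation set* $n(A)$ consists of the non-empty finite disjunctions of negations of members of $A$. We put $n(\emptyset)=\{\top\}$.

**Definition 2** (Zhang, 2018). An *internal choice revision* has the form
$$K*A=(K\div_c n(A))\dotplus A,$$
where $\dotplus$ is consistency-preserving. An *external choice revision* has the form
$$K*A=(K\dotplus A)\div_p n\big((K\dotplus A)\setminus K\big).$$

**Definition 3.** An internal choice revision $*$ is *two-sided on $K$* for a class of inputs if there is an external choice revision $*'$ such that $K*A=K*'A$ for all $A$ in that class. If no class is mentioned, all subsets of $\mathcal L$ are inputs.

The two constructions may use different selection functions. We consider only consistent bases, which loses very little. If an inconsistent $K$ has a consistent member $\varphi$, then external revision by $\{\varphi\}$ returns $K$, while internal revision returns a consistent set.

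## 3 Tools for comparing the two constructions

Throughout this section $K$ is consistent.

### 3.1 Traces

We describe remainders by worlds, in the manner of Lewis (1981) and Grove (1988). The *trace* of a world $w$ is $t(w)=K\cap w$. For $F\subseteq W$, let $M(F)$ be the set of inclusion-maximal members of $t[F]$. A *meet over $F$* is the intersection of a non-empty subfamily of $M(F)$.

**Observation 1.**

1. $K\angle B=M(W\setminus[B])$. In particular, $K\angle n(A)=M(U_A)$.
2. If $D$ is non-empty and disjoint from $K$, then $(K\cup D)\perp n(D)=\{X\cup D:X\in M([D])\}$.
3. If $F$ is closed and non-empty, then $M(F)\neq\emptyset$. If $F$ is any set meeting $[K]$, then $M(F)=\{K\}$.
4. Let $\kappa\in K$. Every meet over a subset of $[\kappa]$ contains $\kappa$, and no meet over a subset of $[\neg\kappa]$ does.

*Proof.* A subset of $K$ fails to imply all of $B$ iff it is included in the trace of a world outside $[B]$. This gives 1. A set implies no member of $n(D)$ iff it is consistent with $D$, and the maximal such subsets of $K\cup D$ include $D$. This gives 2.

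The map $t:W\to2^{\mathcal L}$ is continuous. So for non-empty closed $F$, the set $t[F]$ is compact and has a lexicographically greatest member, which is inclusion-maximal. The remaining claims are immediate. ∎

### 3.2 Retained and acquired beliefs

For an internal choice revision $*$, write
$$r(A)=K\cap(K*A),\qquad d(A)=(K*A)\setminus K.$$
Always $d(A)\subseteq A$. If $A\neq\emptyset$, then $K*A$ meets $A$. So $d(A)\ne\emptyset$ whenever $A$ is non-empty and disjoint from $K$.

We also have $r(A)=K\div_c n(A)$ (Zhang, 2018, Observation 7). Indeed, if $A$ meets $K$ then nothing is contracted, and otherwise the expansion restores nothing. Hence we may write
$$r(A)=f(U_A),\qquad\text{where }f(U)=\bigcap\gamma(K,M(U)).$$
The value $f(U)$ depends only on $M(U)$. If $M(U_A)=\emptyset$, then $r(A)=K$. If $M(U_A)\ne\emptyset$, then $r(A)$ is a meet over $U_A$. In that case it is consistent with a member of $A$, so $K*A$ is consistent.

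**Observation 2.** An internal choice revision is two-sided on $K$ for a class of inputs iff the following hold for all $A,B$ in the class.

- **(E1)** If $d(A)$ is consistent, then $r(A)$ is a meet over $[d(A)]$. Otherwise $r(A)=K$.
- **(E2)** If $d(A)=d(B)$, then $r(A)=r(B)$.

*Proof.* Suppose an external revision first expands $K$ to $K\cup D$, where $D\cap K=\emptyset$. Its outcome depends only on $D$. The outcome is $K\cup D$ if $D$ is empty or inconsistent. Otherwise it is the union of $D$ and a meet over $[D]$. Thus $d(A)=D$. Since $K$ is a meet over $[\emptyset]=W$, both conditions follow.

Conversely, assume (E1) and (E2). For each non-empty input $A$, select $K\cup d(A)$ from $K\bowtie A$. This is well defined. If distinct $A$ and $B$ have the same partial sum set, then both meet $K$, so $K*A=K\dotplus A=K\dotplus B=K*B$.

For each non-empty consistent $D=d(A)$, select members of $(K\cup D)\perp n(D)$ whose intersection is $r(A)\cup D$. Such members exist by (E1) and Observation 1. The selections can be made without conflict because $K\cup D$ determines $D$, which by (E2) determines $r(A)$. If $d(A)$ is empty or inconsistent, then $r(A)=K$ and no selection is needed. ∎

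Both conditions hold automatically for the class of singleton inputs. They also hold for the inputs $\{\varphi,\neg\varphi\}$, since then $r(A)=K$ and $K*A$ is consistent. These are the two trivial cases mentioned in the introduction.

### 3.3 Rankings

**Definition 4.** Let $(X_\xi)_{\xi<\lambda}$ be an ordinal-indexed sequence of subsets of $K$. Put $B_\xi=\bigcap_{\eta<\xi}\mathrm{Cn}(X_\eta)$, with $B_0=\mathcal L$. The sequence is a *ranking* for $K$ if
$$X_\xi\in K\angle B_\xi\ \text{ for all }\xi<\lambda,\qquad\text{and}\qquad B_\lambda=\mathrm{Cn}(\emptyset).$$

A ranking starts with $K$. Each later term gives up as little as possible in order to lose some common consequence of its predecessors. The list ends when only logical truths are common to all terms.

**Observation 3.** Every ranking is countable. If $A$ has a consistent member, then some term of the ranking is consistent with a member of $A$. The first such term is also the first term belonging to $K\angle n(A)$.

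*Proof.* The sets $B_\xi$ decrease strictly in the countable set $\mathcal L$, so $\lambda$ is countable. If $\varphi\in A$ is consistent, then $\neg\varphi\notin B_\lambda$, so some term is consistent with $\varphi$.

Let $X_\xi$ be the first term consistent with a member of $A$. Then $n(A)\subseteq B_\xi$. Every proper superset of $X_\xi$ within $K$ implies all of $B_\xi$, so $X_\xi\in K\angle n(A)$. Earlier terms imply all of $n(A)$ and so do not belong to this set. ∎

We say that $*$ *follows* the ranking if $r(A)$ is this first term whenever $A$ has a consistent member. By Observation 3, selecting the first term in each choice remainder set yields a contraction with this property.

## 4 Characterizing two-sided choice revision

### 4.1 Arbitrary inputs

Consider the following postulates.

- If $A$ has a consistent member, then $K*A$ is consistent (**consistency**).
- If $A\ne\emptyset$, then $K\cap(K*A)=K\cap(K*\{\varphi\})$ for some $\varphi\in A$ (**reduction**).
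- If $A$ meets $K*B$ and $B$ meets $K*A$, then $K\cap(K*A)=K\cap(K*B)$ (**weak reciprocity**).

The last is the reciprocity postulate of Zhang (2019), with its conclusion restricted to the retained beliefs.

**Theorem 1 (Representation theorem for arbitrary inputs).** *Let $K$ be consistent and let $*$ be an internal choice revision. The following are equivalent.*

1. *$*$ is two-sided on $K$.*
2. *$*$ satisfies consistency and reduction on $K$.*
3. *$*$ satisfies consistency and weak reciprocity on $K$.*
4. *$*$ follows a ranking for $K$.*

Thus two-sidedness depends only on the contraction, and any consistency-preserving partial expansion may accompany it. The contraction is *maxichoice*: its outcome is a single remainder whenever there are remainders. Although there are continuum many inputs, only countably many subsets of $K$ are ever retained.

Being maxichoice is not sufficient.

**Example 1.** Let $K=\{p_1,p_2,p_3\}$ and $X_i=K\setminus\{p_i\}$. Let $\alpha_i$ say that $p_i$ is false and the other two variables are true. Suppose the contraction selects $X_1$ from $\{X_1,X_2,X_3\}$ and $X_3$ from $\{X_1,X_3\}$. The inputs $\{\alpha_1\vee\alpha_3,\alpha_2\}$ and $\{\alpha_1\vee\alpha_3\}$ both lead to acquiring just $\alpha_1\vee\alpha_3$. The first retains $X_1$ and the second retains $X_3$, so (E2) fails.

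Zhang's operators act on many bases at once. Requiring a single external revision to serve all of them places no further restriction on the rankings.

**Observation 4.** Suppose a ranking is given for each base in some class of consistent bases. Then there are an internal and an external choice revision that agree on all these bases, for all inputs, and follow the given rankings.

*Proof.* Contract according to the rankings. Let $X\dotplus A=X$ if $A$ is empty or meets $X$. Otherwise add one member of $A$, consistent with $X$ if possible. This expansion is consistency-preserving. By Theorem 1, the resulting internal revision is two-sided on each base in the class.

It remains to combine the selections made in Observation 2 for the different bases. The selections from partial sum sets have different first arguments. Those from package remainder sets have first argument $K\cup\{\varphi\}$, with $\varphi\notin K$.

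Suppose the same first argument and remainder set arise from $(K,\varphi)$ and $(K',\psi)$, where $K\ne K'$. Then $\varphi\ne\psi$, so $\varphi\in K'$. Since $K'$ is consistent, it is included in a remainder. Every remainder contains $\psi$. So $K'\cup\{\psi\}$ is the only remainder, and the selections agree. ∎

### 4.2 Finite inputs

Write $K\div_c\alpha$ for $K\div_c\{\alpha\}$.

**Theorem 2 (Representation theorem for finite inputs).** *Let $K$ be consistent and let $\div_c$ be a choice contraction. The following are equivalent.*

1. *Some internal choice revision based on $\div_c$ is two-sided on $K$ for finite inputs.*
2. *Some internal choice revision based on $\div_c$ is two-sided on $K$ for inputs with at most two members.*
3. *For all $\alpha,\beta$, the set $K\div_c(\alpha\wedge\beta)$ equals $K\div_c\alpha$ or $K\div_c\beta$* (**decomposition**).
4. *There is a linear order on $W$ in which every non-empty $[\alpha]$ has a least element $w_\alpha$, and $K\div_c\neg\alpha=K\cap w_\alpha$.*

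*If $K$ is finite, these conditions hold iff every internal choice revision based on $\div_c$ is two-sided on $K$ for all inputs.*

Condition 4 is a closest-world selection in the sense of Stalnaker (1968).

For finite $K$, the rankings are just the enumerations of all traces in which each trace precedes its proper subsets. Indeed, by induction, $W\setminus[B_\xi]$ consists of the worlds whose traces have not yet been listed. For infinite $K$, finite inputs permit behaviour that Theorem 1 excludes.

**Example 2.** Take distinct worlds $u,v$ and let $K=u\setminus v$. Disjoint finite sets of worlds can be separated by a sentence, so
$$t(w)\subseteq t(w')\quad\text{iff}\quad w=w'\text{ or }w=v\text{ or }w'=u.$$
Let $U$ be a non-empty clopen set omitting $u$. Since $W$ has no isolated points, $M(U)=t[U\setminus\{v\}]$, and this family determines $U$. If $v\in U$, its intersection is $\emptyset=t(v)$, because each member of $K$ is false on a neighbourhood of $v$.

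Well-order $W$ with $u$ first and $v$ second. For every non-empty clopen $U$, the set $t(\min U)$ is then a meet over $U$ that depends only on $M(U)$. So some choice contraction satisfies condition 4 for this order. Revision by a sentence true in $v$ and false in $u$ discards the whole base, although $\emptyset$ is not a remainder.

For finite inputs there is no obstacle to existence. One selection function can even serve in both constructions.

**Observation 5.** There is a selection function whose internal and external choice revisions agree on all consistent bases and finite inputs.

*Proof.* From a non-empty remainder set select the lexicographically greatest member if there is one, and all members otherwise.

Let $X\dotplus A=X$ if $A$ is empty or meets $X$. Otherwise add the first member of $A$ consistent with $X\div_cn(A)$, or the first member of $A$ if there is no such member. This preserves consistency, since $X\div_cn(A)=X$ when $X$ is consistent with a member of $A$. The two prescriptions are compatible, because a non-empty family that is both a remainder set and a partial sum set of $X$ must be $\{X\}$.

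Let $K$ be consistent and $A$ finite. If $A$ meets $K$ or has no consistent member, both revisions give $K\dotplus A$. Otherwise let $X$ be the lexicographically greatest member of $t[U_A]$, and let $\varphi$ be the first member of $A$ consistent with $X$. Internal revision gives $X\cup\{\varphi\}$. External revision adds $\varphi$ and gives the same result, since $X$ is also the greatest member of $t[[\varphi]]$. ∎

## 5 Bases that admit two-sided choice revision

We return to arbitrary inputs. A choice contraction satisfies *success* on $K$ if $K\div_cB$ fails to imply all of $B$ whenever $B\not\subseteq\mathrm{Cn}(\emptyset)$.

**Theorem 3 (Existence theorem).** *For consistent $K$ the following are equivalent.*

1. *Some internal choice revision is two-sided on $K$.*
2. *$K$ has a ranking.*
3. *$M(U)\ne\emptyset$ for every non-empty open $U$.*
4. *Every choice contraction satisfies success on $K$.*

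**Example 3.** Condition 3 holds for finite bases. It also holds for $\{p_1,p_2,\dots\}$, since every non-empty open set contains a world falsifying only finitely many variables.

It fails for the logically equivalent base $\{p_1,\ p_1\wedge p_2,\ p_1\wedge p_2\wedge p_3,\dots\}$, which is Zhang's counterexample to success. The worlds falsifying some member of this base form an open set whose traces are a strictly increasing sequence. Hence no operator is both internal and external on all consistent bases and all inputs.

One might hope that the obstruction can always be recognized from a simple configuration in the base, such as this chain. The next theorem shows that the property is much more complicated.

We regard bases as points of the Cantor space $2^{\mathcal L}$. Call $Q\subseteq2^\omega$ *coinductive* if there is a coanalytic relation $\Phi\subseteq2^\omega\times\omega\times\mathcal P(\omega)$, preserved when its last argument is enlarged, such that
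$$z\in Q\quad\text{iff}\quad\text{there is }S\subseteq\omega\text{ with }0\in S\text{ and }\Phi(z,n,S)\text{ for all }n\in S.\tag{1}$$
The complements of these sets are the *$\mathbf\Sigma^1_1$-inductive* sets, those defined by least fixed points of monotone analytic operators on $\omega$ (see Moschovakis, 2009, Section 7C).

**Theorem 4 (Complexity of existence).** *Let $\mathrm{Cn}$ be classical consequence. Let $\mathbb T$ be the set of consistent bases on which some internal choice revision is two-sided for all inputs.*

1. *$\mathbb T$ is $\mathbf\Sigma^1_1$-inductive, and every $\mathbf\Sigma^1_1$-inductive set is its preimage under a Borel map. In particular, $\mathbb T$ is neither analytic nor coanalytic.*
2. *For every countable ordinal $\theta$, some base in $\mathbb T$ has only rankings of length greater than $\theta$.*

So membership in $\mathbb T$ is equivalent neither to the presence nor to the absence of a sequence of sentences or worlds standing in some Borel relation to the base.

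## 6 Conclusions

Internal and external choice revision each allow selections that no ordering explains. On consistent bases, the operators common to both do not. Finite inputs force a linear order of worlds, and arbitrary inputs force a well-ordered list of remainders. Zhang (2018) set aside direct selection from an ordered family of outcomes because the descriptor framework appeared unsuitable for bases. For the retained beliefs, that method turns out to be exactly what the two base constructions share.

Our arguments use Boolean differences of propositions throughout. It remains open whether two-sidedness forces an ordering in weaker languages, such as Horn logic, once the constructions are suitably adapted.

## Appendix: proofs

In Lemmas 1–3, $K$ is consistent and $*$ is an internal choice revision, with $r,d,f$ as in Section 3.2.

Given distinct $X,Y\subseteq K$, choose $\kappa$ in their symmetric difference. Let $Z(X,Y)$ be $[\kappa]$ if $\kappa\in Y$, and $[\neg\kappa]$ otherwise. Observation 1(4) gives:

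**(S)** $X$ is not a meet over any subset of $Z(X,Y)$, and $Y$ is not a meet over any set disjoint from $Z(X,Y)$.

**Lemma 1.** *Let $I$ be a non-empty index set, and let $*$ be two-sided on $K$ for inputs with at most $|I|$ members. Let $(V_i)_{i\in I}$ be non-empty clopen sets with union $U$, and suppose $M(U)\neq\emptyset$. Then either $f(U)=f(V_i)$ for some $i$, or $f(U)$ is a meet over a non-empty subset of $V_i\cap V_j$ for some $i\neq j$.*

*Proof.* If $U$ meets $[K]$, then so does some $V_i$, and $f(U)=K=f(V_i)$.

Otherwise choose $\alpha_i$ with $[\alpha_i]=V_i$ and let $A=\{\alpha_i:i\in I\}$. Then $A$ is disjoint from $K$, and $d(A)$ is a non-empty consistent subset of $A$. If $d(A)=\{\alpha_i\}$, then $d(A)=d(\{\alpha_i\})$, and (E2) gives the first alternative. If $d(A)$ has two distinct members, (E1) gives the second. ∎

**Lemma 2.** *Let $*$ be two-sided on $K$ for inputs with at most two members, and let $U,V$ be non-empty clopen sets.*

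1. *If $U$ and $V$ are disjoint, then $f(U\cup V)\in\{f(U),f(V)\}$.*
2. *Suppose $f(V)=Y$, that $X\subseteq K$ differs from $Y$, and that $V'$ is clopen with $V\cap Z(X,Y)\subseteq V'\subseteq V$. Then $V'\ne\emptyset$ and $f(V')=Y$.*
3. *In all cases, $f(U\cup V)\in\{f(U),f(V)\}$.*

*Proof.* 1. This follows from Lemma 1 and Observation 1(3).

2. Since $Y$ is a meet over $V$, (S) shows that $V$ meets $Z(X,Y)$. So $V'\neq\emptyset$. If $V'\ne V$, then $f(V\setminus V')\ne Y$ by (S), and part 1 gives $f(V')=Y$.

3. Suppose $X=f(U\cup V)$ differs from both $f(U)$ and $f(V)$. Then $U\setminus V$, $V\setminus U$ and, by part 1, $U\cap V$ are non-empty. Applying part 1 to $U$ and $V\setminus U$ gives $f(V\setminus U)=X$. Symmetrically, $f(U\setminus V)=X$. Splitting $U$ and $V$ along their intersection now gives
$$f(U)=f(U\cap V)=f(V).$$
Call this value $Y$, and put $Z=Z(X,Y)$ and $V'=(V\setminus U)\cup(V\cap Z)$. By part 2, $f(V')=Y$. Also $U\cup V'=U\cup V$ and $U\cap V'\subseteq Z$. Lemma 1, applied to $U$ and $V'$, makes $X$ a meet over a subset of $Z$. This contradicts (S). ∎

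**Lemma 3.** *Let $*$ be two-sided on $K$ for all inputs. Then every non-empty open $U$ satisfies the following.*

- **(a)** *$M(U)\ne\emptyset$.*
- **(b)** *Every family of non-empty clopen sets with union $U$ has a member $V$ with $f(V)=f(U)$.*

*Proof.* (a) Write $U$ as the union of an increasing sequence of non-empty sets $[\alpha_n]$. The set $A=\{\alpha_n:n\in\omega\}$ is consistent. Suppose $M(U)=\emptyset$. Then $r(A)=K$ and $U$ is disjoint from $[K]$. So $d(A)$ is a non-empty consistent subset of $A$. By (E1), $K$ is a meet over $[d(A)]\subseteq U$. Hence $K$ is included in a world of $U$, a contradiction.

(b) Suppose no member of the family has the value $X=f(U)$. There are only countably many clopen sets. Taking finite unions and using Lemma 2(3), we obtain non-empty clopen sets $V_0\subseteq V_1\subseteq\cdots$ with union $U$ and $f(V_n)\ne X$ for all $n$. After passing to a subsequence, the values $f(V_n)$ are either pairwise distinct or all equal. Put $V_{-1}=\emptyset$.

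If the values are pairwise distinct, each $V_n\setminus V_{n-1}$ is non-empty and has the value $f(V_n)$, by Lemma 2(1). These sets partition $U$, contrary to Lemma 1.

If the values all equal $Y$, put $Z=Z(X,Y)$ and
$$V_n'=(V_n\setminus V_{n-1})\cup(V_n\cap Z).$$
By Lemma 2(2), these sets are non-empty and have the value $Y$. Their union is $U$, and their pairwise intersections lie in $Z$. Lemma 1 again contradicts (S). ∎

**Proof for Theorem 1.**

*From 1 to 2.* Consistency follows from (a). If $A$ has a consistent member, reduction follows from (b). If it has none, then $r(A)=K=r(\{\varphi\})$ for every $\varphi\in A$.

*From 2 to 4.* We first recover (a) and (b). Reduction gives (b) directly. If $U_A\ne\emptyset$ and $M(U_A)=\emptyset$, then $K*A$ is a consistent set that includes $K$ and meets $A$. But then $M(U_A)=\{K\}$, a contradiction. This proves (a).

Now let $U$ be any non-empty open set, and put $X=f(U)$. We establish three claims.

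(i) *There is $w\in U$ such that $t(w)=X$, and $f(V)=X$ for every open $V$ with $w\in V\subseteq U$.*

By (b), the non-empty clopen subsets of $U$ with a value other than $X$ do not cover $U$. Choose $w\in U$ outside all of them. An open $V$ with $w\in V\subseteq U$ is the union of its clopen subsets containing $w$, so $f(V)=X$ by (b). For $\kappa\in K$, apply this to whichever of $U\cap[\kappa]$ and $U\cap[\neg\kappa]$ contains $w$. Observation 1(4) shows that $\kappa\in X$ iff $\kappa\in w$.

(ii) *$X\in M(U)$.*

Suppose not. By (i), $X$ is a non-maximal member of $t[U]$. So the open set
$$U'=U\cap\bigcup_{\kappa\in K\setminus X}[\kappa]$$
is non-empty. Its traces form an upward closed part of $t[U]$ that includes $M(U)$. Hence $M(U')=M(U)$ and $f(U')=X$. But no world of $U'$ has trace $X$, which contradicts (i) for $U'$.

(iii) *If $V\subseteq U$ is open and meets $[X]$, then $f(V)=X$.*

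By (ii), all worlds of $U\cap[X]$ have trace $X$. So the open set $U''=V\cup(U\setminus[X])$ has the same traces as $U$, and $f(U'')=X$. The world supplied by (i) for $U''$ has trace $X$ and therefore lies in $V$. Hence $f(V)=X$.

Define a sequence recursively. With $B_\xi$ as in Definition 4, put $U_\xi=W\setminus[B_\xi]$, and let $X_\xi=f(U_\xi)$ as long as $U_\xi\ne\emptyset$. By (ii), $X_\xi\in K\angle B_\xi$. So the sets $B_\xi$ decrease strictly, and the recursion ends with a ranking.

If $X_\xi$ is the first term consistent with a member of $A$, then $U_A\subseteq U_\xi$ and $U_A$ meets $[X_\xi]$. By (iii), $r(A)=X_\xi$.

*From 4 to 3.* Consistency holds because $M(U_A)\ne\emptyset$ whenever $A$ has a consistent member, by Observation 3.

Suppose $A$ meets $K*B$ and $B$ meets $K*A$. If neither input has a consistent member, then $r(A)=K=r(B)$. If one has, its outcome is consistent, so the other has one too. Then $r(A)$ is consistent with a member of $B$, and $r(B)$ with a member of $A$. Neither term can precede the other in the ranking, so they are equal.

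*From 3 to 2.* For non-empty $A$, choose $\varphi\in A\cap(K*A)$ and apply weak reciprocity with $B=\{\varphi\}$.

*From 4 to 1.* We verify (E1) in three cases.

- If $A$ has no consistent member, then $r(A)=K$, and $d(A)$ is empty or inconsistent.
- If $A$ meets $K$, then $r(A)=K$ and $K*A$ is consistent. So $M([d(A)])=\{K\}$.
- Otherwise $d(A)\neq\emptyset$, so $[d(A)]\subseteq U_A$. The set $r(A)$ belongs to $M(U_A)$ and is consistent with $d(A)$. Hence it belongs to $M([d(A)])$.

For (E2), let $d(A)=d(B)$. If this set is empty, each input is empty or meets $K$, so $r(A)=K=r(B)$. If it is non-empty, weak reciprocity applies. Observation 2 completes the proof. ∎

**Proof for Theorem 2.** Decomposition says that $f(U\cup V)\in\{f(U),f(V)\}$ for all clopen $U,V$. This is trivial if one of the two sets is empty. Clearly 1 implies 2, and 2 implies 3 by Lemma 2(3). Also 4 implies 3, since the least element of a union is the least element of one of its parts.

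*From 3 to 1.* Let $X\dotplus A=X$ if $A$ is empty or meets $X$. Next suppose that $A$ is finite, is disjoint from $K$ and has a consistent member, and that $X=f(U_A)$. By decomposition, some consistent $\varphi\in A$ has $f([\varphi])=X$. Add just this $\varphi$, which is consistent with $X$. In all remaining cases add one member of $A$, consistent with $X$ if possible.

This expansion is consistency-preserving. For every finite $A$, either $d(A)=\emptyset$ and $r(A)=K$, or $d(A)=\{\varphi\}$ and $r(A)=f([\varphi])$. So (E1) and (E2) hold.

*From 3 to 4.* The first $n$ sentences of $\mathcal L$ partition $W$ into finitely many non-empty cells. We list these cells as follows. Let $U$ be the union of those not yet listed. By decomposition, the non-empty unions of cells $V\subseteq U$ with $f(V)\ne f(U)$ do not cover $U$. List next a cell of $U$ that lies in none of them.

For a non-empty union of cells $V$, let $C_n(V)$ be its first cell. Then $f(V)=f(C_n(V))$, since both equal the value of the set $U$ from which that cell was chosen.

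Every non-empty clopen $V$ is a union of cells for all large $n$. Fix a world in each cell of each partition. By compactness and diagonalization, there is a subsequence of the indices $n$ along which, for every such $V$, the worlds fixed in $C_n(V)$ converge to some $c(V)\in V$.

Suppose $V'$ is clopen and $c(V)\in V'\subseteq V$. For large $n$ in the subsequence, $C_n(V)$ meets $V'$, so it lies in $V'$ and equals $C_n(V')$. Therefore
$$c(V')=c(V)\quad\text{and}\quad f(V')=f(V).\tag{2}$$
Taking $V'=V\cap[\kappa]$ or $V\cap[\neg\kappa]$ for $\kappa\in K$, we obtain $f(V)=t(c(V))$.

Define $u\le v$ to mean that $u=v$, or that $u=c(V)$ for some clopen $V$ containing $v$. We claim that
$$c(V')\in V\quad\text{implies}\quad c(V\cup V')=c(V).\tag{3}$$
By (2), $c(V\cup V')$ either lies in $V$ or equals $c(V')$. In both cases it lies in $V$, so (2) gives the claim.

If $u=c(V)$, $v=c(V')\in V$ and $w\in V'$, then (3) gives $u=c(V\cup V')$, so $u\le w$. If moreover $u\in V'$, then (3) also gives $v=c(V\cup V')$, so $u=v$. Thus $\le$ is a partial order in which $c(V)$ is the least element of $V$. Any linear extension of it satisfies 4.

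*Finite bases.* Let $K$ be finite and assume decomposition. There are finitely many traces, so every internal revision based on $\div_c$ satisfies consistency. Every non-empty $A$ has a non-empty finite subset $A_0$ with $t[U_{A_0}]=t[U_A]$. So decomposition gives reduction, and Theorem 1 applies. The converse is immediate. ∎

**Proof for Theorem 3.** Conditions 1 and 2 are equivalent by Theorem 1 and Observation 4. Condition 2 implies 3 by Observation 3.

Given 3, choose $X_\xi\in K\angle B_\xi$ recursively as long as $B_\xi\ne\mathrm{Cn}(\emptyset)$. This is possible by Observation 1(1). The sets $B_\xi$ decrease strictly, so the process ends with a ranking.

Finally, let $B\not\subseteq\mathrm{Cn}(\emptyset)$. If $K\angle B\ne\emptyset$, every choice contraction by $B$ succeeds. If $K\angle B=\emptyset$, then $K$ implies all of $B$ and $K\div_cB=K$, so success fails. Hence 3 and 4 are equivalent. ∎

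**Proof for Theorem 4.** We use the following standard facts (Kechris, 1995, Sections 7, 14 and 25).

- Every non-empty compact metrizable zero-dimensional space without isolated points is homeomorphic to $2^\omega$.
- Every analytic subset of a Polish space $Y$ is the projection of a $G_\delta$ subset of $Y\times2^\omega$.
- Every analytic subset of $2^\omega$ has the form $\{z:T_z\text{ has an infinite branch}\}$, for trees $T_z$ on $\omega$ depending continuously on $z$.
- The analytic sets are closed under countable unions and Borel preimages, and some analytic set is not coanalytic.

*1. Upper bound.* List the consistent sentences as $\varphi_1,\varphi_2,\dots$. Let $\Phi(K,0,S)$ say that $K$ is inconsistent or $S$ has a positive member. For $n>0$, let $\Phi(K,n,S)$ say:

> For every $w\in[\varphi_n]$ there are a positive $m\in S$ and $\kappa\in K\setminus w$ such that $(K\cap w)\cup\{\kappa,\varphi_m\}$ is consistent.

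This relation is coanalytic and monotone in $S$. For inconsistent $K$, the set $S=\{0\}$ is a witness in (1). For consistent $K$, a set $S$ containing $0$ is a witness iff $\bigcup_{0<n\in S}[\varphi_n]$ is non-empty and has no maximal trace. By Theorem 3, the complement of $\mathbb T$ is coinductive.

*Lower bound.* Let $Q$ be given by (1). We construct a Borel map $z\mapsto K_z$ such that $z\in Q$ iff $K_z\notin\mathbb T$.

(i) *A covering condition.* Write $\neg\Phi$ as the projection of a $G_\delta$ set $H$ of tuples $(z,n,T,e)$, where $e\in2^\omega$. Let $G=\{0,1\}\times\mathcal P(\omega)\times2^\omega$, which is a Cantor space. For $n,m\in\omega$, define $E_{n,m}\subseteq2^\omega\times G$ by putting $(z,(b,T,e))$ in $E_{n,m}$ iff at least one of the following holds:

- $m=0$, and either $b=0$ or $(z,n,T,e)\notin H$;
- $b=1$ and $m\notin T$.

For every $S\subseteq\omega$ we have
$$\forall x\in G\ \exists m\in S\ \ (z,x)\in E_{n,m}\qquad\text{iff}\qquad 0\in S\text{ and }\Phi(z,n,S).\tag{4}$$
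Indeed, the points with $b=0$ are covered iff $0\in S$. If $0\in S$, the uncovered points are the $(1,T,e)$ with $S\subseteq T$ and $(z,n,T,e)\in H$. By monotonicity, such a point exists iff $\Phi(z,n,S)$ fails.

Each $E_{n,m}$ is $F_\sigma$. Write it as the union of an increasing sequence of closed sets $E_{n,m,k}$.

(ii) *An ordered space.* For $n,i,j\in\omega$, take disjoint copies $G_{n,i,j}$ of $G$. Let $P_{n,i}$ be the one-point compactification of the disjoint sum $\bigsqcup_jG_{n,i,j}$, with added point $y_{n,i}$. Let $P$ be the one-point compactification of $\bigsqcup_{n,i}P_{n,i}$, with added point $\infty$. Then $P$ is a Cantor space. We identify it with $W$ by a homeomorphism independent of $z$.

For $z\in2^\omega$, let $<_z$ consist of exactly these relations:

- Every point other than $\infty$ is below $\infty$.
- $y_{m,k}<_zy_{m,l}$ whenever $k<l$.
- The copy of $x$ in $G_{n,i,j}$ is below $y_{m,k}$ whenever $k\ge n+i+j$ and $(z,x)\in E_{n,m,k}$.

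Since the sets $E_{n,m,k}$ increase with $k$, this is a strict partial order. All points in the copies of $G$ are minimal. For fixed $m,k$, only finitely many copies contribute points below $y_{m,k}$. Consequently
$$\{(z,u):u\le_z y_{m,k}\}\text{ is compact.}\tag{5}$$

(iii) *The base.* Following the representation of ordered spaces by clopen up-sets (Priestley, 1970), put
$$K_z=\{\varphi:\infty\in[\varphi]\text{ and }[\varphi]\text{ is upward closed under }\le_z\}.$$
This base is true at $\infty$, so it is consistent. A sentence $\varphi$ belongs to it iff $\infty\in[\varphi]$ and no point of $[\varphi]$ lies below any $y_{m,k}\notin[\varphi]$. By (5), this is a Borel condition on $z$. So $z\mapsto K_z$ is Borel.

We claim that
$$K_z\cap u\subseteq K_z\cap v\quad\text{iff}\quad u\le_zv.\tag{6}$$
The implication from right to left is immediate. Suppose $u\not\le_zv$, so that $v\neq\infty$. It suffices to find a clopen downward closed set containing $v$ but neither $u$ nor $\infty$. Its complement is then defined by a member of $K_z$ that is true at $u$ and false at $v$.

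If $v$ lies in a copy of $G$, take a clopen neighbourhood of $v$ within that copy which omits $u$.

If $v=y_{m,k}$, the set $C=\{x:x\le_zv\}$ is closed by (5). The set consisting of $u$, $\infty$ and all points $y_{n,i}\notin C$ is also closed, and it is disjoint from $C$. Take a clopen superset of $C$ that avoids it. The points of this superset outside $C$ are minimal, so it is downward closed. This proves (6).

(iv) *Correctness.* By (6) and Theorem 3, $K_z\notin\mathbb T$ iff some non-empty open set has no $\le_z$-maximal point.

Suppose $S$ witnesses $z\in Q$, and let $U=\bigcup_{n\in S,\,i\in\omega}P_{n,i}$. This set is open and non-empty. Each $y_{n,i}\in U$ lies below $y_{n,i+1}\in U$. By (4), every other point of $U$ lies below $y_{m,k}$ for some $m\in S$ and all large $k$. So $U$ has no maximal point.

Conversely, let $U$ be a non-empty open set without a maximal point. Then $\infty\notin U$, and every point of $U$ lies strictly below some $y_{m,k}\in U$. Hence
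$$S=\{n:y_{n,i}\in U\text{ for some }i\}$$
is non-empty. For each $n\in S$, the open set $U$ includes an entire copy $G_{n,i,j}$. So the left side of (4) holds for every $n\in S$. It follows that $0\in S$ and that $\Phi(z,n,S)$ holds for all $n\in S$. Thus $z\in Q$, and completeness is proved.

Every coanalytic set is coinductive, by a relation $\Phi$ that ignores $n$ and $S$. Every analytic set is coinductive too. To see this, identify $\omega$ with the finite sequences, with $0$ as the empty sequence. Let $\Phi(z,n,S)$ say that $n\in T_z$ and that some immediate extension of $n$ belongs to $S$. Hence all analytic and all coanalytic subsets of $2^\omega$ are Borel preimages of $\mathbb T$. So $\mathbb T$ is neither analytic nor coanalytic.

*2.* Fix a countable ordinal $\lambda$. The statement that $K$ is consistent and $(X_\xi)_{\xi<\lambda}$ is a ranking for $K$ is Borel in $(K,(X_\xi)_{\xi<\lambda})$. Indeed, $\varphi\in\mathrm{Cn}(X)$ is an open condition on $X$, and maximality can be tested by adding one sentence at a time. Thus all quantifiers range over sentences or over ordinals below $\lambda$.

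The consistent bases with a ranking of length $\lambda$ therefore form an analytic set. If every member of $\mathbb T$ had a ranking of length at most $\theta$, then by Theorem 3 the set $\mathbb T$ would be a countable union of analytic sets. This contradicts part 1. ∎
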